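# Lower bounds for feasible and nearly feasible methods for nonmonotone variational inequality problems under the Li–Ng condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng obtained error bounds for D-gap functions, and a convergent derivative-free method, for variational inequality problems whose generalized Jacobians are uniformly copositive on certain tangent cones. Their method may evaluate the map outside the feasible set. We show that in general this cannot be avoided, and we determine how far out a method must be allowed to go. Let $\theta_{ab}$ be the standard D-gap function, $x_0$ a feasible starting point and $r_0=\sqrt{2\theta_{ab}(x_0)/(b-a)}$. For globally Lipschitz maps satisfying the Li–Ng assumptions, evaluations within distance $r_0$ of the feasible set suffice for linear convergence at a dimension-free rate. For each $\sigma\in(0,1)$ and all large $n$, we construct a polytope in $\mathbb R^n$ and smooth maps satisfying the same assumptions, with constants depending on $a,b,\sigma$ but not on $n$. On these problems, every randomized method confined to distance $\sigma r_0$ needs $e^{\Omega(n)}$ evaluations to reduce $\sqrt{\theta_{ab}}$ by the factor $\sigma$, even if it is given all derivatives.

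**Key words.** variational inequality problem, D-gap function, feasible method, oracle complexity.

**AMS subject classifications.** 90C33, 90C60, 65K15

## 1 Introduction

Given a nonempty closed convex set $P\subseteq\mathbb R^n$ and a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^n$, the variational inequality problem $VI(F,P)$ asks for a point $x\in P$ with
$$F(x)^T(y-x)\ge0\quad\text{for all }y\in P.\tag{1.1}$$
We refer to [7] for the general theory. Only the values of $F$ on $P$ appear in (1.1), and many methods use no others. These include the projection and extragradient methods [7] and descent methods for the regularized gap function [8, 17].

The D-gap function $\theta_{ab}$ of Peng [14] and of Yamashita, Taji and Fukushima [16] instead turns (1.1) into a minimization problem on all of $\mathbb R^n$. Its derivative-free descent directions are built from the projections $y_c(x)$ of $x-F(x)/c$ onto $P$, where $c\in\{a,b\}$ and $0<a<b$. These directions can point out of $P$.

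**Example 1.1** Let $P=\{x\in\mathbb R^2:0\le x_2\le x_1\}$, $F(x)=x+(-\frac12,1)$, $a=1$ and $b=2$. At $x=(1,1)\in P$ we have $y_a(x)=(\frac12,0)$ and $y_b(x)=(\frac34,0)$. Every positive step along $y_a(x)-y_b(x)$ leaves $P$.

In this example $F$ is strongly monotone, so the projection method would solve the problem from inside $P$. Li and Ng [11] took the D-gap approach beyond monotone maps. They assumed that $F$ is coercive and that a copositivity constant $\mu_{ab}$, recalled in (2.1), is positive. From this they derived a local error bound for $\sqrt{\theta_{ab}}$ and the subsequential convergence of a derivative-free descent method. Li, Meng and Yang [12] later obtained error bounds under a weaker condition, and linear convergence under additional assumptions. Both papers impose their condition at infeasible points and allow infeasible iterates. This raises the question of whether the same problems can be solved efficiently from inside $P$, or from a small neighbourhood of $P$.

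We show that in general they cannot. Put
$$r(x)=\sqrt{2\theta_{ab}(x)/(b-a)}.$$
Iterates that decrease $\theta_{ab}$ stay within distance $r(x_0)$ of $P$. Our main result, Theorem 4.1, says that this radius cannot be replaced by $\sigma r(x_0)$ for any fixed $\sigma<1$. On a suitable polytope, and with a Lipschitz constant and a lower bound for $\mu_{ab}$ that depend only on $a,b,\sigma$, every method restricted to the smaller neighbourhood needs exponentially many evaluations. In section 5 we show that, for globally Lipschitz maps, the radius $r(x_0)$ suffices for a dimension-free rate and the order $e^{\Theta(n)}$ is the right one for feasible methods.

Exponential query bounds are known for Brouwer fixed points [1, 9, 15] and for nonconvex–nonconcave min–max problems [3, 6]. In section 3 we give a version of the Brouwer construction. The new step, in section 4, places such an instance inside a problem that satisfies the Li–Ng condition on the whole space, and is therefore easy for D-gap descent. To our knowledge, no separation between feasible and infeasible methods was previously known for this class.

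## 2 Preliminaries

All norms are Euclidean. We write $\mathbb B$ for the closed unit ball, $\Pi_C$ for the projection onto a closed convex set $C$, and $T(y,C)$ for the tangent cone of $C$ at $y$. The symbol $\partial^c$ denotes the Clarke generalized Jacobian or gradient [5], and $[t]_0^1=\min\{1,\max\{0,t\}\}$.

Fix $0<a<b$. For $c\in\{a,b\}$ let
$$\theta_c(x)=\max_{y\in P}\Big\{F(x)^T(x-y)-\frac c2\|x-y\|^2\Big\},\qquad y_c(x)=\Pi_P\big(x-F(x)/c\big),$$
and let $\theta_{ab}=\theta_a-\theta_b$. This is the generalized D-gap function of [11] with $\varphi(x,y)=\frac12\|x-y\|^2$. As in [11], set
$$T_{ab}(x,F,P)=T(y_b(x),P)\cap\big(-T(y_a(x),P)\big)\cap\{d:F(x)^Td\le0\},$$
$$\mu_{ab}=\inf\{d^TVd:\ x\in\mathbb R^n,\ \theta_{ab}(x)\ne0,\ V\in\partial^cF(x),\ d\in T_{ab}(x,F,P),\ \|d\|=1\}.\tag{2.1}$$
The map $F$ is *coercive* if $F(x)^T(x-y)/\|x\|\to\infty$ as $\|x\|\to\infty$, for each $y\in\mathbb R^n$.

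**Definition 2.1** For $L,\mu>0$, the class $\mathcal F(P,L,\mu)$ consists of the coercive maps $F:\mathbb R^n\to\mathbb R^n$ that are Lipschitz on $\mathbb R^n$ with modulus $L$ and satisfy $\mu_{ab}\ge\mu$.

Every member of this class satisfies the hypotheses of [11, Theorems 4.2 and 5.1]. The next proposition collects facts from [11, Proposition 3.1, Theorem 3.1, Lemma 4.4] and [12, Lemma 3.1].

**Proposition 2.1** *Let $F$ be locally Lipschitz, and put $u=u(x)=y_a(x)-x$ and $z=z(x)=y_a(x)-y_b(x)$.*

*(i) We have $\operatorname{dist}(x,P)\le\|x-y_b(x)\|\le r(x)\le\|u\|\le\frac ba r(x)$. The zeros of $r$ are the solutions of $VI(F,P)$.*

*(ii) We have $z\in T_{ab}(x,F,P)$ and $(bz-(b-a)u)^Tz\le0$. In particular, $\|z\|\le\|u\|$.*

*(iii) The function $\theta_{ab}$ is locally Lipschitz, and $\partial^c\theta_{ab}(x)=\{-V^Tz+bz-(b-a)u:V\in\partial^cF(x)\}$.*

**Definition 2.2** A *method* knows $P,a,b,L,\mu$ and a point $x_0\in P$. It may use randomization and unlimited computation. It chooses query points adaptively and finally outputs a point $\hat x\in\mathbb R^n$. A query at $x$ returns the germ of $F$ at $x$, and hence $F(x)$ and all derivatives that exist there. For $\sigma\ge0$, the method is *$\sigma$-feasible* if, for every $F\in\mathcal F(P,L,\mu)$, all its query points satisfy
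$$\operatorname{dist}(x,P)\le\sigma r(x_0).$$

We also use the following estimate [2, Lemma 2.2]. If $v$ is uniformly distributed on the unit sphere of $\mathbb R^k$, $\|p\|\le1$ and $0<t<1$, then
$$\Pr(v^Tp\ge t)\le e^{-kt^2/2}.\tag{2.2}$$

## 3 Vector fields with a hidden zero

The fields in this section hide their zero at the end of a long path. This idea is due to Hirsch, Papadimitriou and Vavasis [9]. Randomized and Euclidean versions are in [1] and [15], and a related infinite-dimensional construction is in [13]. The argument that random directions are discovered only a few at a time is also standard; see, for example, [4]. We give full proofs because we need an additional property: a Lipschitz deformation to a monotone field that creates no new zeros.

Let $\iota=1/400$. Call unit vectors $v_0,\dots,v_N\in\mathbb R^k$, with $N\ge1$, *admissible* if $|v_i^Tv_j|\le\iota$ for $i\ne j$. Let $\Gamma:\mathbb R\to\mathbb R^k$ interpolate $\Gamma(i)=v_i$ linearly, with $\Gamma=v_0$ on $(-\infty,0]$ and $\Gamma=v_N$ on $[N,\infty)$. Put
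$$\Delta(p)=40\operatorname{dist}(p,\Gamma(\mathbb R)),\qquad O_i=\{p:\operatorname{dist}(p,[v_i,v_{i+1}])<\tfrac1{10}\}\quad(0\le i<N).$$
The union of the $O_i$ is $\{\Delta<4\}$. For $p\in O_i$, admissibility gives
$$\max\{v_i^Tp,v_{i+1}^Tp\}\ge\tfrac{1-\iota}2-\tfrac1{10}>\tfrac13,\qquad v_j^Tp<\tfrac14\quad(j\ne i,i+1).\tag{3.1}$$

On $\{\Delta<4\}$ define $\tau(p)=\sum_jj\pi_j(p)/\sum_j\pi_j(p)$, where $\pi_j(p)=\max\{v_j^Tp-\frac14,0\}$. On $O_i$ we have $\tau=i+\pi_{i+1}/(\pi_i+\pi_{i+1})\in[i,i+1]$, and the denominator is at least $1/12$. Set
$$H(p)=v_0+[3-\Delta(p)]_0^1\Big(\Gamma\big(\tau(p)+2-4[\Delta(p)-1]_0^1\big)-v_0\Big)$$
if $\Delta(p)<4$, and $H(p)=v_0$ otherwise. For $\lambda\in[0,1]$ define
$$m(p,\lambda)=\max\Big\{\lambda,\ \big[\min\{v_N^Tp/\iota-1,\ 3-\|p\|\}\big]_0^1\Big\},$$
$$\hat H(p,\lambda)=(1-m(p,\lambda))H(p)+m(p,\lambda)v_N,\qquad U(p,\lambda)=\Pi_{\mathbb B}\Big(\frac{p-\hat H(p,\lambda)}{\iota}\Big).$$

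**Lemma 3.1** *For admissible $v_0,\dots,v_N$ and $\lambda\in[0,1]$ the following hold.*

*(i) The map $U$ is Lipschitz with an absolute constant, and $U(p,\lambda)^Tp\ge0$ whenever $\|p\|\ge1$.*

*(ii) If $\|p-v_N\|<\iota$, then $U(p,\lambda)=(p-v_N)/\iota$. Otherwise $\|U(p,\lambda)\|=1$.*

*(iii) The map $U(\cdot,\lambda)$ is monotone on $\{\|p\|\ge3\}$, and $U(\cdot,1)$ is monotone on $\mathbb R^k$.*

**Proof.** The open sets $O_i$ and $\{\Delta>3\}$ cover $\mathbb R^k$, and on each of them $H$ is Lipschitz with an absolute constant. The same constant therefore works on $\mathbb R^k$. Both $H$ and $\hat H$ take values in $\operatorname{co}\{v_0,\dots,v_N\}\subseteq\mathbb B$, and (i) follows.

If $\|p\|\ge3$ or $\lambda=1$, then $\hat H=(1-\lambda)v_0+\lambda v_N$ does not depend on $p$. Since projections are monotone, (iii) follows.

For (ii), we first show that
$$\|p-H(p)\|<1/40\quad\Longrightarrow\quad H(p)=v_N.\tag{3.2}$$
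Assume $\|p-H(p)\|<1/40$. If $\Delta(p)\ge1$, then $H(p)$ cannot lie on $\Gamma(\mathbb R)$. This excludes $1\le\Delta(p)\le2$ and $\Delta(p)\ge3$. In the remaining cases choose $i$ with $p\in O_i$.

Suppose $2<\Delta(p)<3$. Then $H(p)\in[v_0,\Gamma(\tau(p)-2)]$. For $i=0$ this gives $H(p)=v_0\in\Gamma(\mathbb R)$, which is excluded. For $i\ge1$ it gives $H(p)\in\operatorname{co}\{v_0,\dots,v_{i-1}\}$, so $\|p-H(p)\|\ge\frac13-\iota$ by (3.1), which is also excluded.

Hence $\Delta(p)<1$ and $H(p)=\Gamma(\tau(p)+2)$. If $i\le N-2$, then $H(p)\in\operatorname{co}\{v_{i+2},\dots,v_N\}$, and (3.1) again gives a contradiction. So $i=N-1$, which proves (3.2).

Now suppose $\|U(p,\lambda)\|<1$. Then $\|p-\hat H\|<\iota$ and $\|p\|<2$. If $v_N^Tp\ge2\iota$, then $m=1$. If $v_N^Tp<2\iota$, then $m-\iota\le v_N^T\hat H<3\iota$, so
$$\|p-H(p)\|<\iota+2m<9\iota<1/40,$$
and $H(p)=v_N$ by (3.2). In both cases $\hat H=v_N$, so $\|p-v_N\|<\iota$. Conversely, $\|p-v_N\|<\iota$ implies $m=1$. This proves (ii). □

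**Lemma 3.2** *Let $\alpha_0=\iota^2/512$. For all large $k$ there is a probability distribution on admissible tuples in $\mathbb R^k$ with the following property. Suppose a randomized procedure makes at most $e^{\alpha_0k}$ queries, where a query $p$ returns the restriction of $U(\cdot,0)$ to $p+\frac\iota2\mathbb B$. Then its output $\hat p$ satisfies $\|\hat p-v_N\|<\iota$ with probability at most $e^{-\alpha_0k}$.*

**Proof.** Let $Q=\lfloor e^{\alpha_0k}\rfloor$ and $N=3(Q+1)$. Draw $v_0,\dots,v_N$ independently and uniformly from the sphere. By (2.2), they are admissible with probability at least $1/2$ when $k$ is large. The required distribution is their law conditioned on admissibility.

Let $H^l$ be the map $H$ built from $v_0,\dots,v_l$ alone, and put $U^l(p)=\Pi_{\mathbb B}((p-H^l(p))/\iota)$. Set $U^l=0$ if these vectors are not admissible. For an admissible full tuple and $0\le l\le N-3$, we claim that
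$$U(p,0)=U^{l+3}(p)\quad\text{if }\|p\|\ge3\text{ or if }v_i^Tp\le\iota\text{ for all }i>l.\tag{3.3}$$
Indeed, for such $p$ we have $m(p,0)=0$, and $p$ lies in no $O_i$ with $i>l$. Thus $\min\{\Delta(p),4\}$ is the same for the full and the truncated path. If it is less than $4$, then $\tau(p)\le l+1$ is also the same, and $\Gamma$ is evaluated only on $(-\infty,l+3]$.

We may assume that the procedure makes exactly $Q$ queries. Under the unconditioned law, run it with the $j$th query answered by $U^{3j}$. Let $p_1,\dots,p_Q$ be the queries and $p_{Q+1}$ the output. Then $p_j$ is independent of every $v_i$ with $i>3j-3$.

Let $\mathcal E$ be the event that $\|p_j\|\le4$ and $v_i^Tp_j>\iota/2$ for some $j\le Q+1$ and some $i>3j-3$. By (2.2),
$$\Pr(\mathcal E)\le N(Q+1)e^{-k\iota^2/128}\le12e^{-2\alpha_0k}.$$
If the tuple is admissible and $\mathcal E$ fails, then (3.3) shows by induction that this run coincides with the true one. Moreover, $\|p_{Q+1}\|>4$ or $v_N^Tp_{Q+1}\le\iota/2$, so the procedure fails. The conditional probability of success is therefore at most $24e^{-2\alpha_0k}\le e^{-\alpha_0k}$. □

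## 4 Lower bound results for nearly feasible methods

Fix $\sigma\in(0,1)$ and numbers $\sigma<h_0<h_1<h_2<1$ determined by $\sigma$. The construction uses a small parameter $\epsilon$, the reciprocal of an integer. **In this section, all constants in $O(\cdot)$ and all smallness requirements on $\epsilon$ depend only on $a,b,\sigma$.** In particular, they are independent of the dimensions and of the admissible tuple.

Write points of $\mathbb R^n$ as
$$x=(p,s),\qquad p\in\mathbb R^k,\qquad s=(q,X)\in\mathbb R\times\mathbb R^{n-k-1}.$$
The set $P$ will be close to a ball in the subspace $s=0$, and on $P$ the first block of $F$ will be essentially a rescaled copy of $U(\cdot,0)$. Where this field has unit length, its derivative is orthogonal to it. We shape $P$ so that the cone $T_{ab}(x,F,P)$ is very narrow, points almost opposite to the field, and is tilted slightly towards increasing $q$. If the length of the field decreases with $q$, the tilt makes the Jacobian positive on the cone. The deformation to a monotone field, which reveals $v_N$, takes place only where $\|s\|>h_0$.

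**The map.** Let $\beta=(1-h_2^2)/2$, let $\bar q$ be the projection of $q$ onto $[-h_2,h_2]$, and put
$$\rho(q)=\sqrt{ab\,(1-\bar q^2-\beta\bar q)},\qquad\omega(q)=ab\,\bar q/\rho(q).$$
Then $\sqrt{ab\beta}\le\rho\le\sqrt{2ab}$, both functions are bounded and Lipschitz, and
$$-\rho'(q)-\omega(q)=\frac{ab\beta}{2\rho(q)}\ge\frac{\beta\sqrt{ab}}{2\sqrt2}\qquad(|q|<h_2).\tag{4.1}$$
Given an admissible tuple in $\mathbb R^k$, define
$$\lambda(s)=\Big[\frac{\|s\|-h_0}{h_1-h_0}\Big]_0^1,\qquad\chi(x)=\Big[\max\Big\{\frac{\|p\|}\epsilon-3,\ \frac{\|s\|-h_1}{h_2-h_1}\Big\}\Big]_0^1,$$
$$w(x)=U(p/\epsilon,\lambda(s)),\qquad\gamma(x)=\chi(x)-(1-\chi(x))\epsilon^2\omega(q),$$
$$G(x)=\rho(q)w(x)+\gamma(x)p.$$
For small $\epsilon$ we have $-1\le-\epsilon^2\omega\le\gamma\le1$. For fixed $s$, $\gamma$ is a nondecreasing function of $\|p\|$, equal to $1$ when $\|p\|\ge4\epsilon$. It follows that $G$ is Lipschitz in $p$ with modulus $O(1/\epsilon)$, and in $s$ with a modulus $C_1\ge1$ depending only on $a,b,\sigma$. Put $K=(1+C_1^2)/2$ and
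$$F_0(x)=\big(G(x),\ Kq+K+2b,\ KX\big),\qquad F=F_0*\psi,$$
where $\psi$ is a fixed smooth probability density supported in $\epsilon^5\mathbb B$. Then $F$ is $C^\infty$ and Lipschitz with a modulus $L=O(1/\epsilon)$. Moreover,
$$F(x')=F_0(x)+O(\epsilon^4)\quad\text{if }\|x'-x\|\le\epsilon^5,\qquad F(x)=(p,Ks)+O(1).\tag{4.2}$$
In particular, $F$ is coercive.

Before choosing $P$, we record a bound valid for every closed convex $P$ containing a point $x_0$ with $\|x_0\|\le1$. If $r(x)\le1$, then $\|x-y_b(x)\|\le1$. The projection inequality
$$\big(F(x)+b(y_b(x)-x)\big)^T(y_b(x)-x_0)\le0,$$
together with (4.2) and $K\ge1$, gives $\|x\|^2\le O(1+\|x\|)$. Hence there is $R_1\ge2$, depending only on $a,b,\sigma$, such that
$$r(x)\le1\quad\Longrightarrow\quad\|x\|\le R_1.\tag{4.3}$$
Choose an integer $R$, also depending only on $a,b,\sigma$, such that
$$\|p-G(x)/c\|\le R-1\qquad(\|x\|\le R_1,\ c\in\{a,b\}).\tag{4.4}$$

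**The feasible set.** Put $J=R\epsilon^{-11}$ and $t_j=j\epsilon^{11}$ for $0\le j\le J$. None of the preceding constants depends on $k$, and we now take $k=\lfloor n/(J+2)\rfloor-1$. Let $B\subseteq\mathbb R^k$ be a polytope with $(1-\epsilon^{11})\mathbb B\subseteq B\subseteq\mathbb B$, and set
$$\mathcal C=\{(m,\eta):m\ge0,\ \eta\in mB\},\qquad\Sigma=\Big\{\zeta=(\zeta_j)_{j=0}^J:\ \zeta_j=(m_j,\eta_j)\in\mathcal C,\ \sum_jm_j=1\Big\}.$$
Define an injective linear map into $\mathbb R^n$ by
$$A\zeta=\Big(\sum_jt_j\eta_j,\ \ \epsilon^2\sum_jm_j(t_j+\epsilon t_j^2),\ \ \epsilon^{11}\zeta\Big),$$
where the last block is padded with zeros. Let
$$P=A\Sigma,\qquad x_0=A\big((1,0),0,\dots,0\big).$$
Thus $P$ is a polytope that does not depend on the tuple, and $x_0$ has $p=0$, $q=0$ and $\|X\|=\epsilon^{11}$. With $\phi(p)=\|p\|+\epsilon\|p\|^2$, the following hold.

**(A1)** Every $(p,q,X)\in P$ satisfies $\|p\|\le R$, $\epsilon^2\phi(p)\le q=O(\epsilon^2)$ and $\|X\|\le2\epsilon^{11}$.

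**(A2)** If $\|p\|\le R$, then $P$ contains a point within $O(\epsilon^{11})$ of $(p,\epsilon^2\phi(p),0)$.

Property (A1) follows from $\|p\|\le\sum_jm_jt_j$ and Jensen's inequality. For (A2), use $x_0$ if $p=0$. Otherwise choose $j$ with $|t_j-\|p\||\le\epsilon^{11}$ and take the single nonzero block $\zeta_j=(1,(1-\epsilon^{11})p/\|p\|)$.

The last block of $A$ makes $P$ an affine copy of a join of $J+1$ copies of $B$. It plays the role that the higher coordinates play in neighborly embeddings [10], as the next lemma shows.

**Lemma 4.1** *Let $E_a,E_b$ be exposed faces of $P$ such that no point of $E_a$ has the same $q$-coordinate as a point of $E_b$. If $y_a\in E_a$ and $y_b\in E_b$, then*
$$T(y_b,P)\cap\big(-T(y_a,P)\big)\subseteq\mathbb R_+(E_a-E_b).$$

**Proof.** Write $y_c=A\zeta^c$. Since $\sum_jm_j=1$ on $\Sigma$, there is a linear functional $\ell^c(\zeta)=\sum_j\ell^c_j(\zeta_j)$ that is nonnegative on $\Sigma$ and vanishes there exactly on $A^{-1}E_c$. Testing on elements with one nonzero block shows that each $\ell_j^c$ is nonnegative on $\mathcal C$. Hence $\ell^c_j(\zeta^c_j)=0$ for all $j$.

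If $\zeta_j^c\ne0$, normalizing this block gives a point of $E_c$ with $q=\epsilon^2(t_j+\epsilon t_j^2)$. So for each $j$ at least one of $\zeta_j^a$ and $\zeta^b_j$ is zero.

Let $d$ belong to the left-hand side. Since $A$ is injective, $d=A\delta$ with $\delta\in T(\zeta^b,\Sigma)\cap(-T(\zeta^a,\Sigma))$. The function $\zeta\mapsto\ell_j^c(\zeta_j)$ attains its minimum over $\Sigma$ at $\zeta^c$, so
$$\ell_j^b(\delta_j)\ge0\ge\ell^a_j(\delta_j)\quad\text{for all }j.$$
If $\zeta^b_j=0$, then $\delta_j\in\mathcal C$, and therefore $\ell_j^a(\delta_j)=0$. If $\zeta_j^b\ne0$, then $\zeta_j^a=0$, so $-\delta_j\in\mathcal C$ and $\ell^b_j(\delta_j)=0$.

Splitting the blocks accordingly gives $\delta=\delta^+-\delta^-$ with $\delta^\pm\in\mathcal C^{J+1}$ and $\ell^a(\delta^+)=\ell^b(\delta^-)=0$. The $m$-coordinates of $\delta$ sum to zero, so those of $\delta^+$ and $\delta^-$ have a common sum $t\ge0$. If $t=0$, then $d=0$. Otherwise $A\delta^+/t\in E_a$ and $A\delta^-/t\in E_b$. □

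Define
$$\Omega=\{x:\|p\|\le4\epsilon,\ \|s\|\le h_2,\ \|w(x)\|=1\},\qquad\Omega_0=\{x\in\Omega:\|p\|\le3\epsilon,\ \|s\|\le h_1\}.$$
For a given $x\in\Omega$, a superscript $\perp$ denotes the component in $\mathbb R^k$ orthogonal to $w(x)$.

**Lemma 4.2** *Let $\epsilon$ be small, $x\in\Omega$ and $\|x'-x\|\le\epsilon^5$. Every element of $T_{ab}(x',F,P)$ is a nonnegative multiple of a vector $d=(d_p,d_q,d_X)$ with*
$$d_p=-w(x)+O(\epsilon),\qquad d_q=\epsilon^2+O(\epsilon^3),\qquad d_X=O(\epsilon^{11}).\tag{4.5}$$
*If $x\in\Omega_0$, then in addition $d_p^\perp=O(\epsilon^4)$.*

**Proof.** The functions $\rho,\omega,\gamma,w$ are evaluated at $x=(p,q,X)$. For $c\in\{a,b\}$ write $y_c(x')=(p_c,q_c,X_c)$. The vector $n_c=x'-F(x')/c-y_c(x')$ is normal to $P$ at $y_c(x')$. By (4.2) and (A1), it has norm $O(1)$, and its first two blocks are $\xi_c-p_c$ and $-\nu_c$, where
$$\xi_c=-\frac\rho cw+\Big(1-\frac\gamma c\Big)p+O(\epsilon^4),\qquad c\nu_c=Kq+K+2b-cq+O(\epsilon^2).\tag{4.6}$$
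Since $|q|<1$, we have $\nu_c\ge1/2$. Let $E_c$ be the face of $P$ on which $y\mapsto n_c^Ty$ is maximal. It contains $y_c(x')$.

We first show that $E_c$ is small. Let $p_c^*$ maximize the strongly concave function
$$\Phi_c(\tilde p)=(\xi_c-p_c)^T\tilde p-\nu_c\epsilon^2\phi(\tilde p)$$
over $R\mathbb B$. On this ball, $\Phi_c(p_c^*)-\Phi_c(\tilde p)\ge\nu_c\epsilon^3\|\tilde p-p_c^*\|^2$. For $y=(\tilde p,\tilde q,\tilde X)\in P$ we have
$$n_c^Ty=\Phi_c(\tilde p)-\nu_c\big(\tilde q-\epsilon^2\phi(\tilde p)\big)+O(\epsilon^{11}).$$
By (A2), the maximum over $P$ is at least $\Phi_c(p_c^*)-O(\epsilon^{11})$. So every $y\in E_c$ satisfies
$$\epsilon^3\|\tilde p-p_c^*\|^2+\big(\tilde q-\epsilon^2\phi(\tilde p)\big)\le O(\epsilon^{11}).$$
Both terms are nonnegative by (A1). Therefore
$$\tilde p=p_c^*+O(\epsilon^4),\qquad\tilde q=\epsilon^2\phi(p_c^*)+O(\epsilon^6)\qquad\text{on }E_c.\tag{4.7}$$
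In particular, $p_c=p_c^*+O(\epsilon^4)$.

Next we locate $p_c^*$. By optimality, there is a subgradient $g\in\partial\phi(p_c^*)$, of norm $O(1)$, with
$$p_c^*=\Pi_{R\mathbb B}\big(p_c^*+\xi_c-p_c-\nu_c\epsilon^2g\big).$$
The argument of the projection equals $\xi_c+O(\epsilon^2)$, which lies in $R\mathbb B$ by (4.4). Thus $p_c^*=\xi_c-\nu_c\epsilon^2g+O(\epsilon^4)$, and in particular
$$p_c^*=-\frac\rho cw+O(\epsilon).\tag{4.8}$$
Hence $p_c^*\ne0$ and $g=(\|p_c^*\|^{-1}+2\epsilon)p_c^*$. It follows that
$$\Big(1+\frac{\epsilon^2c\nu_c}\rho+O(\epsilon^3)\Big)p_c^*=\xi_c+O(\epsilon^4),\tag{4.9}$$
where the factor on the left is a scalar.

By (4.7) and (4.8), the $q$-coordinate on $E_c$ is $\epsilon^2\rho/c+O(\epsilon^3)$. So Lemma 4.1 applies for small $\epsilon$. Dividing the elements of $E_a-E_b$ by $\rho(1/a-1/b)$ gives (4.5).

Finally, let $x\in\Omega_0$. Then $\gamma=-\epsilon^2abq/\rho$. Taking orthogonal components in (4.9), and using (4.6) and $p=O(\epsilon)$, we obtain
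$$(p_c^*)^\perp=\Big(1+\frac{\epsilon^2}\rho\Big[\Big(\frac{ab}c+c\Big)q-Kq-K-2b\Big]\Big)p^\perp+O(\epsilon^4).$$
The quantity $ab/c+c$ equals $a+b$ both for $c=a$ and for $c=b$. Thus $(p_a^*-p_b^*)^\perp=O(\epsilon^4)$, and (4.7) gives the last assertion. □

**Proposition 4.1** *For small $\epsilon$ and every admissible tuple, $F\in\mathcal F(P,L,\mu)$ with $\mu=\epsilon^2\beta\sqrt{ab}/4$.*

**Proof.** We show that, for almost every $x$,
$$d^T\nabla F_0(x)d\ge\mu\|d\|^2\quad\text{whenever }\|x'-x\|\le\epsilon^5\text{ and }d\in T_{ab}(x',F,P).\tag{4.10}$$
This suffices: for fixed $x'$ and $d$, integration against $\psi(x'-x)\,dx$ gives $d^T\nabla F(x')d\ge\mu\|d\|^2$.

Take $x$ with $|q|\ne h_2$ at which $w$ and $\gamma$ are differentiable. Write $d_s=(d_q,d_X)$. Since $\gamma$ is nondecreasing in $\|p\|$,
$$d_p^T\nabla_p(\gamma p)\,d_p\ge\gamma\|d_p\|^2\ge-\epsilon^2\omega\|d_p\|^2.\tag{4.11}$$
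If $x\notin\Omega_0$, then $\|w\|<1$, or $\|p\|>3\epsilon$, or $\lambda(s)=1$. So Lemma 3.1(ii) and (iii) give
$$d_p^T(\nabla_pw)d_p\ge0\qquad(x\notin\Omega_0).\tag{4.12}$$

*Case 1: $x\notin\Omega$.* Either $\gamma=1$, or $\|w\|<1$ and $\nabla_pw=I/(\iota\epsilon)$. In both situations, (4.11) and (4.12) give $d_p^T(\nabla_pG)d_p\ge\|d_p\|^2$ for small $\epsilon$. By the choice of $K$, every $d\in\mathbb R^n$ then satisfies
$$d^T\nabla F_0(x)d\ge\|d_p\|^2-C_1\|d_p\|\|d_s\|+K\|d_s\|^2\ge\tfrac12\|d\|^2.$$

*Case 2: $x\in\Omega$.* By homogeneity we may take $d$ as in Lemma 4.2. We have
$$\begin{aligned}d^T\nabla F_0(x)d={}&\rho'd_q\,w^Td_p+\rho\,d_p^T(\nabla_pw)d_p+\rho\,d_p^T(\nabla_sw)d_s\\&+d_p^T\nabla_p(\gamma p)\,d_p+(\nabla_s\gamma^Td_s)\,p^Td_p+K\|d_s\|^2.\end{aligned}$$
The function $\|w\|$ attains its maximum at $x$, so $w^T\nabla w=0$. In the second and third terms, the left factor $d_p$ may therefore be replaced by $d_p^\perp$. We estimate the six terms in order.

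1. The first equals $-\epsilon^2\rho'+O(\epsilon^3)$, by (4.5).
2. The second is nonnegative if $x\notin\Omega_0$, by (4.12). If $x\in\Omega_0$, it is $O(\epsilon^3)$, because $d_p^\perp=O(\epsilon^4)$ and $\nabla_pw=O(1/\epsilon)$.
3. The third is $O(\epsilon^3)$, because $d_p^\perp=O(\epsilon)$, $\nabla_sw=O(1)$ and $d_s=O(\epsilon^2)$.
4. The fourth is at least $-\epsilon^2\omega-O(\epsilon^3)$, by (4.11).
5. The fifth is $O(\epsilon^3)$, because $\nabla_s\gamma=O(1)$, $d_s=O(\epsilon^2)$ and $p=O(\epsilon)$.
6. The sixth is nonnegative.

The sum is at least $\epsilon^2(-\rho'-\omega)-O(\epsilon^3)$. Since $\|d\|=1+O(\epsilon)$, inequality (4.1) gives (4.10) for small $\epsilon$. □

The last lemma shows that a method cannot make the required progress without locating $v_N$.

**Lemma 4.3** *For small $\epsilon$ the following hold.*

*(i) If $\operatorname{dist}(x,P)\le\sigma r(x_0)$, then $\|s\|<h_0-\epsilon$.*

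*(ii) If $r(x)\le\sigma r(x_0)$, then $\|p/\epsilon-v_N\|<\iota$.*

**Proof.** By (A1) and (A2), the Hausdorff distance between $P$ and $R\mathbb B\times\{0\}$ is $O(\epsilon^2)$. Let $\|x\|\le R_1$. Replacing $P$ by this ball and $F$ by $F_0$ changes $\theta_c(x)$ by $O(\epsilon^2)$. By (4.4), the new maximum is attained at $(p-G(x)/c,0)$. Its value is
$$\frac{\|G(x)\|^2}{2c}-\frac c2\|s\|^2$$
plus a term independent of $c$. Therefore
$$r(x)^2=\frac{\|G(x)\|^2}{ab}+\|s\|^2+O(\epsilon^2)\qquad(\|x\|\le R_1).\tag{4.13}$$
At $x_0$ we have $\|G\|=\rho(0)=\sqrt{ab}$, so $r(x_0)=1+O(\epsilon^2)$. Together with (A1) and $\sigma<h_0$, this proves (i).

Now let $r(x)\le\sigma r(x_0)$. Then $r(x)<h_0$, so $\|x\|\le R_1$ by (4.3). Also $\|s\|<h_0$, by (i) and Proposition 2.1(i). Suppose that $\|w(x)\|=1$. Then $\|G(x)\|\ge\rho-4\epsilon$. This is immediate if $\|p\|\le4\epsilon$; otherwise $G=\rho w+p$ with $w^Tp\ge0$ by Lemma 3.1(i). Hence (4.13) gives
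$$r(x)^2\ge1-q^2-\beta q+\|s\|^2-O(\epsilon)\ge1-\beta-O(\epsilon)>h_2^2,$$
a contradiction. So $\|w(x)\|<1$, and (ii) follows from Lemma 3.1(ii). □

We can now prove the main result.

**Theorem 4.1** *Let $0<a<b$ and $0<\sigma<1$. There are positive constants $L,\mu,\alpha,n_0$, depending only on $a,b,\sigma$, with the following property. For every $n\ge n_0$ there are a polytope $P\subseteq\mathbb R^n$, a point $x_0\in P$ and a probability distribution on the $C^\infty$ maps in $\mathcal F(P,L,\mu)$ such that the output $\hat x$ of every $\sigma$-feasible method making at most $e^{\alpha n}$ queries satisfies*
$$\Pr\big(\theta_{ab}(\hat x)\le\sigma^2\theta_{ab}(x_0)\big)\le e^{-\alpha n}.\tag{4.14}$$
*The probability is over the map and the randomness of the method.*

**Proof.** Fix $\epsilon$ so small that the preceding results hold and $2\epsilon^4\le\iota/2$. This fixes $L$, $\mu$ and $J$. Put $\alpha=\alpha_0/(2J+4)$, so that $\alpha n\le\alpha_0k$ for large $n$. Draw the tuple as in Lemma 3.2. By Proposition 4.1, the resulting $F$ lies in $\mathcal F(P,L,\mu)$.

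Let $\tilde F$ be defined like $F$, but with $\lambda(s)$ replaced by $0$. The germ of $\tilde F$ at $x$ is determined by the restriction of $U(\cdot,0)$ to $p/\epsilon+\frac\iota2\mathbb B$. Also, $F=\tilde F$ on the open set $\{\|s\|<h_0-\epsilon\}$. By Lemma 4.3(i), this set contains every query of a $\sigma$-feasible method.

The method can therefore be simulated in the setting of Lemma 3.2, with one query for each of its own. If $\theta_{ab}(\hat x)\le\sigma^2\theta_{ab}(x_0)$, then by Lemma 4.3(ii) the first block of $\hat x$, divided by $\epsilon$, is at distance less than $\iota$ from $v_N$. This event has probability at most $e^{-\alpha_0k}\le e^{-\alpha n}$. □

The same construction shows that, if efficient solvability is to be retained, the hypothesis $\mu_{ab}>0$ cannot be restricted to points near $P$.

**Corollary 4.1** *Let $a,b,\sigma,L,\mu,\alpha,n,P,x_0$ be as in Theorem 4.1. There is a distribution on coercive $C^\infty$ maps with Lipschitz modulus $L$, each satisfying*
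$$d^T\nabla F(x)d\ge\mu\|d\|^2\quad\text{whenever }\operatorname{dist}(x,P)\le\sigma r(x_0)\text{ and }d\in T_{ab}(x,F,P),$$
*such that (4.14) holds for every method making at most $e^{\alpha n}$ queries anywhere in $\mathbb R^n$.*

**Proof.** Use the maps $\tilde F$. They agree with $F$ near every point at which the inequality is required, so the proof of Proposition 4.1 gives the inequality. The Lipschitz bound, the estimates (4.2)–(4.4) and Lemma 4.3 hold for $\tilde F$ with the same proofs and constants. Every query to $\tilde F$ can be simulated as above. □

**Remark 4.1** The proofs use only that $B$ is compact and convex with $(1-\epsilon^{11})\mathbb B\subseteq B\subseteq\mathbb B$. With $B=\mathbb B$, the set $P$ is a linear image of a hyperplane section of a product of $J+1$ second-order cones. The lower bound thus also holds on sets for which projection is a second-order cone program with $O(n)$ variables and a bounded number of cones.

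## 5 A derivative-free descent method and sharpness of the lower bound

Let $P$ be any nonempty closed convex set, let $F\in\mathcal F(P,L,\mu)$, and let $u,z$ be as in Proposition 2.1. Directions that combine $z$ and $u$ go back to [16], and linear convergence of related line search methods is studied in [11, 12]. We use a fixed step because we must control every evaluation point and keep all constants independent of $n$. Put
$$M=2+\frac La,\qquad\kappa=\min\Big\{1,\frac{2\mu(b-a)}{(L+b)^2}\Big\},\qquad t=\frac{\kappa(b-a)}{144M(L+2b)}.$$

**Algorithm**

Step 0: Given $x_0$, set $j=0$.

Step 1: Evaluate $F(x_j)$ and compute $u(x_j)$ and $z(x_j)$. Stop if $u(x_j)=0$.

Step 2: Set $x_{j+1}=x_j+t\big(z(x_j)+\kappa u(x_j)\big)$, increase $j$ by one and go to Step 1.

**Theorem 5.1** *Let $F\in\mathcal F(P,L,\mu)$ and $\vartheta=\sqrt{1-t\kappa/8}$. The iterates satisfy*
$$\operatorname{dist}(x_j,P)\le r(x_j)\le\vartheta^jr(x_0).$$
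*In particular, the algorithm is $1$-feasible. It terminates at, or converges to, a solution $x^*$ with $\|x_0-x^*\|\le Cr(x_0)$, where $C=2tb/(a(1-\vartheta))$.*

**Proof.** Let $g=z+\kappa u$. The maps $u$ and $g$ are Lipschitz with moduli $M$ and $3M$, and $\|g\|\le2\|u\|$. By Proposition 2.1 and (2.1), every $W\in\partial^c\theta_{ab}(x)$ satisfies $\|W\|\le(L+2b)\|u\|$ and
$$W^Tg\le-\mu\|z\|^2+\kappa(L+b)\|z\|\|u\|-\kappa(b-a)\|u\|^2\le-\frac{\kappa(b-a)}2\|u\|^2.\tag{5.1}$$
At a solution this holds trivially, since $u=z=0$.

Fix $x$, and let $x'\in[x,x+tg(x)]$. Since $t\le1/(4M)$,
$$\tfrac12\|u(x)\|\le\|u(x')\|\le\tfrac32\|u(x)\|,\qquad\|g(x')-g(x)\|\le6Mt\|u(x)\|.$$
Applying (5.1) at $x'$, we obtain for every $W'\in\partial^c\theta_{ab}(x')$
$$W'^Tg(x)\le\Big(-\frac{\kappa(b-a)}8+9Mt(L+2b)\Big)\|u(x)\|^2=-\frac{\kappa(b-a)}{16}\|u(x)\|^2\le-\frac\kappa8\theta_{ab}(x).$$
By Lebourg's mean value theorem [5, Theorem 2.3.7], the difference $\theta_{ab}(x+tg(x))-\theta_{ab}(x)$ equals $tW'^Tg(x)$ for one such $W'$. Hence $r(x_{j+1})\le\vartheta r(x_j)$.

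Finally, $\|x_{j+1}-x_j\|\le2t(b/a)\vartheta^jr(x_0)$. Summing over $j$ gives the last assertion. □

**Corollary 5.1** *Let $F\in\mathcal F(P,L,\mu)$ and $x_0\in P$.*

*(i) A deterministic $0$-feasible method finds $\hat x\in P$ with $r(\hat x)\le r(x_0)/2$ using at most $1+(1+4CM)^n$ values of $F$.*

*(ii) If $P$ is a product of closed intervals, such as $\mathbb R^n_+$, then all iterates of the algorithm lie in $P$.*

**Proof.** (i) Evaluate $F(x_0)$, and assume $r(x_0)>0$. Take a maximal $r(x_0)/(2M)$-separated subset of $P\cap(x_0+Cr(x_0)\mathbb B)$. By comparison of volumes, it has at most $(1+4CM)^n$ points. By Theorem 5.1, one of them, say $y$, is within $r(x_0)/(2M)$ of a solution $x^*$. Then $r(y)\le\|u(y)\|\le M\|y-x^*\|\le r(x_0)/2$.

(ii) For $x\in P$, each coordinate of $y_b(x)$ lies between the corresponding coordinates of $x$ and $y_a(x)$. So $z_i=c_iu_i$ with $c_i\in[0,1]$. Since $t(c_i+\kappa)\le1$, each coordinate of the next iterate also lies between those of $x$ and $y_a(x)$. □

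**Remark 5.1** (a) Fix $\sigma\in(0,1)$ and the constants of Theorem 4.1, and consider the task of reducing $r$ by the factor $\sigma$ with probability at least $1/2$. Its worst-case query complexity, over all $P\subseteq\mathbb R^n$, is $e^{\Theta(n)}$ for $\sigma$-feasible methods. For $1$-feasible methods it is bounded independently of $n$.

(b) The constants $L,\mu,\alpha$ in Theorem 4.1 depend on $\sigma$. Thus $1$ is the smallest value of $\sigma$ that permits dimension-free guarantees for all $L$ and $\mu$. We do not determine the threshold for a fixed pair $(L,\mu)$.

(c) The lower bound depends on the geometry of $P$. By Corollary 5.1(ii), it cannot occur for nonlinear complementarity problems or under box constraints. We do not know whether it occurs for products of standard simplices.
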